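# A remark on the Kashin–Temlyakov theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In compressed sensing one observes $y=\Phi u$, where $\Phi$ is an $n\times m$ matrix with $n<m$, and tries to reconstruct $u\in\mathbb R^m$. The standard method is $\ell_1$-minimization:

$$(P_1)\qquad \min\|v\|_1\quad\text{subject to}\quad \Phi v=y.$$

Let $A_\Phi(y)$ be a solution of $(P_1)$, chosen arbitrarily if there are several. Its error is compared with the error of best sparse approximation,

$$\sigma_k(u)_1:=\min_{|\operatorname{supp}(v)|\le k}\|u-v\|_1,$$

where $k\ge0$ need not be an integer.

B.S. Kashin and V.N. Temlyakov [KT] considered three properties of $\Phi$. Put $K:=n/\ln(em/n)$, and let $c,C$ denote positive constants. The Strong Compressed Sensing Property (SCSP) is the inequality

$$\|u-A_\Phi(\Phi u)\|_2\le Ck^{-1/2}\sigma_k(u)_1,\qquad u\in\mathbb R^m, \tag{1.1}$$

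with $k=cK$. The Weak Compressed Sensing Property (WCSP) is the inequality

$$\|u-A_\Phi(\Phi u)\|_2\le Ck^{-1/2}\|u\|_1,\qquad u\in\mathbb R^m, \tag{1.2}$$

again with $k=cK$. The Width Property (WP) is the inequality

$$\|x\|_2\le S^{-1/2}\|x\|_1,\qquad x\in\mathcal N(\Phi):=\{x:\Phi x=0\}, \tag{1.3}$$

with $S=C^{-2}K$. Matrices having the WP with an absolute constant exist by the width estimates of [K] and [GG].

The main result of [KT], Theorem 2.2 there, is that the three properties are equivalent. This means that each implies the others, with new constants $c,C$ that depend only on the given ones. We give a simpler proof of this theorem.

Let us first describe the known argument. The substantial implication is WP $\Rightarrow$ SCSP. Write $u'=A_\Phi(\Phi u)$, and let $\Lambda$ index the $[k]$ coordinates of $u$ of largest modulus. For any vector $v$, let $v_\Lambda$ agree with $v$ on $\Lambda$ and vanish elsewhere. One splits each of the norms $\|u\|_1$, $\|u'\|_1$, $\|u-u'\|_1$ along $\Lambda$ and its complement, compares the pieces on each set, and recombines them into the *cone inequality*

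$$\|u-u'\|_1\le 2\|(u-u')_\Lambda\|_1+2\sigma_k(u)_1. \tag{1.4}$$

The Cauchy–Schwarz inequality and (1.3) turn this into an $\ell_1$ error bound. A second use of (1.3) gives (1.1).

Inequalities of this type predate [KT] (see [CRT], [CDD]), and all proofs of the theorem known to us pass through one. The textbook form is in [FR, Section 4.2]. J. Cahill and D. Mixon [CM, Theorem 3] use an abstract form to treat noise and more general norms, and so does H. Zhang [Z]. For low-rank matrix versions see [OMFH] and [CK].

We replace this argument by a substitution: *the strong estimate for $u$ is the weak estimate for $u-u'_\Lambda$.* Subtracting $u'_\Lambda$ from both the signal and its reconstruction gives a new signal and a valid reconstruction of it, with the same error. The new signal consists of the tail of $u$ and at most $k$ coordinates of that error. The proof of the equivalence then needs neither (1.4) nor an intermediate estimate of the $\ell_1$ error by $\sigma_k(u)_1$, and it uses (1.3) once. It is given in Section 2, with the same constants as in [KT].

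The substitution also gives more than the route through the WP. Suppose that every solution of $(P_1)$ has error at most $R^{-1/2}\|u\|_1$, for every $u$. We show in Section 3 that the error is then at most $\sigma_k(u)_1/(R^{1/2}-k^{1/2})$ for all $k<R$. For integers $k\ge1$ this is the best bound independent of the dimensions. Passing through the WP reaches only $k<R/4$.

Two of our ingredients are old. Deducing a weak estimate from (1.3) is the classical link between Gel'fand widths and optimal recovery (see [Do], [CDD]). It is also known that an $\ell_1$-minimizer remains a minimizer, for the new data, when some of its coordinates are deleted. This follows from the optimality conditions in [F], and an analogue is the elimination theorem of [CLMW]. Lemma 2.1 is a form of this fact. What we have not found in the literature is its use to derive the strong estimate from the weak one. The proofs below rely on no cited result.

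## 2. A new proof

We write $u'\preceq u$ if $\Phi u'=\Phi u$ and $\|u'\|_1\le\|u\|_1$. In particular, $A_\Phi(\Phi u)\preceq u$.

**Lemma 2.1.** *If $u'\preceq u$ and $w=u'_\Lambda$ for some set $\Lambda$, then $u'-w\preceq u-w$.*

*Proof.* The two vectors have the same image under $\Phi$, and

$$\|u'-w\|_1=\|u'\|_1-\|w\|_1\le\|u\|_1-\|w\|_1\le\|u-w\|_1.\qquad\square$$

**Theorem 2.1.** *Let $R>0$, and suppose that*

$$R^{1/2}\|u-u'\|_2\le\|u\|_1 \tag{2.1}$$

*for all pairs $u'\preceq u$. Then for all such pairs and all $0\le k<R$,*

$$(R^{1/2}-k^{1/2})\|u-u'\|_2\le\sigma_k(u)_1. \tag{2.2}$$

*Proof.* Choose $\Lambda$ with $|\Lambda|\le k$ and $\|u-u_\Lambda\|_1=\sigma_k(u)_1$, and put $w:=u'_\Lambda$. The vector $u-w$ equals $u$ off $\Lambda$ and $u-u'$ on $\Lambda$. Applying (2.1) to the pair $u'-w\preceq u-w$, and then the Cauchy–Schwarz inequality on $\Lambda$, we get

$$R^{1/2}\|u-u'\|_2\le\|u-w\|_1\le\sigma_k(u)_1+k^{1/2}\|u-u'\|_2. \tag{2.3}$$

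This is (2.2). $\square$

**Theorem 2.2 (Kashin–Temlyakov).** *The SCSP, the WCSP and the WP are equivalent, up to a change of constants.*

*Proof.* The SCSP implies the WCSP because $\sigma_k(u)_1\le\|u\|_1$. The WCSP, restricted to $u\in\mathcal N(\Phi)$, is the WP because $A_\Phi(0)=0$.

Assume the WP. For $u'\preceq u$ we have

$$S^{1/2}\|u-u'\|_2\le\|u-u'\|_1\le2\|u\|_1,$$

so (2.1) holds with $R=S/4$. Theorem 2.1 with $k=S/16$ gives

$$\|u-u'\|_2\le(S/16)^{-1/2}\sigma_{S/16}(u)_1. \tag{2.4}$$

For $u'=A_\Phi(\Phi u)$ this is the SCSP. $\square$

**Remark 2.1.** The other recovery guarantees of [KT] follow from the same lines. Assume (1.3) with any $S>0$, and let $u'\preceq u$. If $|\operatorname{supp}(u)|<S/4$, then (2.2) gives $u'=u$, which is Lemma 2.3 of [KT]. For general $u$, take $k=S/16$ and $w$ as above. Lemma 2.1, (2.3) and (2.4) give

$$\|u-u'\|_1\le2\|u-w\|_1\le4\sigma_{S/16}(u)_1. \tag{2.5}$$

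Together, (2.4) and (2.5) are Theorem 2.1 of [KT], with the same hypotheses and constants. The first inequality in (2.5) is exactly (1.4). Thus the cone inequality is the trivial bound $\|v-v'\|_1\le2\|v\|_1$, $v'\preceq v$, written for the shifted pair.

## 3. A direct passage from the weak estimate to the strong one

We now assume the weak estimate only for solutions of $(P_1)$, and we make no use of the WP in deriving the strong one. Call $u'$ a *minimizer for $u$* if it solves $(P_1)$ with $y=\Phi u$.

**Theorem 3.1.** *Suppose that (2.1) holds for every $u$ and every minimizer $u'$ for $u$. Then (2.2) holds for the same pairs and all $0\le k<R$.*

*Proof.* Let $u'$ be a minimizer for $u$, and take $w$ as in the proof of Theorem 2.1. For every $z\in u+\mathcal N(\Phi)$ we have $u'\preceq z$, so $u'-w\preceq z-w$ by Lemma 2.1. Hence $u'-w$ is a minimizer for $u-w$, and (2.3) applies. $\square$

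For comparison, restricting the hypothesis to $\mathcal N(\Phi)$ gives (1.3) with $S=R$. The cone inequality then yields (2.2) only with $R/4$ in place of $R$.

Unlike Theorem 2.2, Theorem 3.1 needs its hypothesis for all minimizers. Indeed, for $\Phi=(1,1)$ the choice $A_\Phi(y)=(y/2,y/2)$ satisfies (2.1) with $R=2$, but it does not recover the $1$-sparse vector $(1,0)$.

Finally, we check that the short argument loses nothing.

**Proposition 3.1.** *Fix $R>0$ and an integer $k\ge1$. Let $B<\infty$ be such that*

$$\|u-u'\|_2\le B\,\sigma_k(u)_1$$

*for every matrix, of any size, that satisfies (1.3) with $S=4R$, every $u$, and every minimizer $u'$ for $u$. Then $k<R$ and $B\ge(R^{1/2}-k^{1/2})^{-1}$.*

These matrices satisfy the hypotheses of Theorems 2.1 and 3.1. So for integers $k\ge1$, neither the range nor the constant in those theorems can be improved uniformly in $m$ and $n$.

*Proof.* Take $t>t_0:=\max\{k,(Rk)^{1/2}\}$. Divide $m=k+2N$ coordinates into blocks of lengths $k$, $N$, $N$. Let $u$ take the values $1$, $(t-k)/N$, $0$ on these blocks, and let $u'$ take the values $0$, $0$, $t/N$. The two vectors have disjoint supports, and $\|u\|_1=\|u'\|_1=t$.

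Let $\Phi$ be an $(m-1)\times m$ matrix whose null space is spanned by $x:=u-u'$. We have $\|x\|_1=2t$, and $\|x\|_2\to k^{1/2}$ as $N\to\infty$. Since $t>(Rk)^{1/2}$, condition (1.3) holds with $S=4R$ when $N$ is large.

For every real $\lambda$,

$$\|u-\lambda x\|_1=t(|1-\lambda|+|\lambda|)\ge t,$$

so $u'$ is a minimizer for $u$. Also $\|u-u'\|_2\ge k^{1/2}$ and $\sigma_k(u)_1\le t-k$. Therefore $B\ge k^{1/2}/(t-k)$. As $t\downarrow t_0$, the right side tends to infinity if $k\ge R$, and to $(R^{1/2}-k^{1/2})^{-1}$ if $k<R$. $\square$

## References

[CDD] A. Cohen, W. Dahmen, and R. DeVore, *Compressed sensing and best k-term approximation*, J. Amer. Math. Soc. **22** (2009), 211–231.

[CK] J.A. Chávez-Domínguez and D. Kutzarova, *Stability of low-rank matrix recovery and its connections to Banach space geometry*, arXiv:1406.6712 (2014).

[CLMW] E. Candès, X. Li, Y. Ma, and J. Wright, *Robust principal component analysis?*, J. ACM **58** (2011), Article 11.

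[CM] J. Cahill and D.G. Mixon, *Robust width: A characterization of uniformly stable and robust compressed sensing*, arXiv:1408.4409 (2014).

[CRT] E. Candès, J. Romberg, and T. Tao, *Stable signal recovery from incomplete and inaccurate measurements*, Comm. Pure Appl. Math. **59** (2006), 1207–1223.

[Do] D. Donoho, *Compressed sensing*, IEEE Trans. Inform. Theory **52** (2006), 1289–1306.

[F] J.-J. Fuchs, *On sparse representations in arbitrary redundant bases*, IEEE Trans. Inform. Theory **50** (2004), 1341–1344.

[FR] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[GG] A. Garnaev and E. Gluskin, *The widths of a Euclidean ball*, Soviet Math. Dokl. **30** (1984), 200–204.

[K] B.S. Kashin, *Widths of certain finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR, Ser. Mat. **41** (1977), 334–351.

[KT] B.S. Kashin and V.N. Temlyakov, *A remark on compressed sensing*, Math. Notes **82** (2007), 748–755. Statement numbers refer to IMI Preprint 2007:08, University of South Carolina.

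[OMFH] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, *A simplified approach to recovery conditions for low rank matrices*, Proc. IEEE Int. Symp. Inform. Theory (2011).

[Z] H. Zhang, *On robust width property for Lasso and Dantzig selector*, arXiv:1501.03643 (2015).
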